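# Empirical Orlicz norms with many regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Orlicz norm of the noise in a linear model can be estimated by the empirical Orlicz norm of the least squares residuals. We determine exactly how fast the number of regressors $d$ may grow if this estimator is to remain consistent for all designs and all error distributions of finite norm. The answer covers every Orlicz function of regular growth. For the $L_p$ norm with $p<2$, the condition is $d=O(n^{2-2/p})$. From $L_2$ up to the usual sub-Gaussian norm, it is $d=o(n)$, without any restriction on the leverages. For sub-Weibull norms of index $\alpha>2$, it is $\log d\le(2+o(1))(\log_2 n)^{2/\alpha}$. In the sub-Gaussian case, the normalization matters. If the norm is defined by $\mathbb E\exp(X^2/\sigma^2)\le K$, then $d=o(n)$ suffices if and only if $K\le e$. These thresholds at the light-tailed end follow from an explicit formula for the worst-case limit of the estimator.

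## 1 Motivation

Let $\psi:[0,\infty)\to[0,\infty)$ be increasing, convex and unbounded, with $\psi(0)=0$. The Orlicz norm of a random variable $X$ and the empirical Orlicz norm of a vector $y\in\mathbb R^n$ are
$$
\|X\|_\psi=\inf\Big\{\sigma>0\;\Big|\;\mathbb E\,\psi\big(\tfrac{|X|}{\sigma}\big)\le1\Big\},\qquad
\widehat\sigma_\psi(y)=\inf\Big\{\sigma>0\;\Big|\;\frac1n\sum_{i=1}^n\psi\big(\tfrac{|y_i|}{\sigma}\big)\le1\Big\}.
$$
Mies (2025) proved that $\widehat\sigma_\psi$ is strongly consistent for iid samples. His Theorem 2.2 extends this to regression residuals, for a fixed number of iid covariates of finite $\psi$-norm. Yet bounds on the noise are mostly needed to tune high-dimensional procedures. We therefore ask: *how many regressors can be fitted before the residuals cease to have the Orlicz norm of the errors?*

For $\psi(x)=x^2$, the classical answer is $d=o(n)$, whatever the design. Under this condition, the residual distribution also converges in the quadratic Mallows metric (Bickel and Freedman, 1983). The residual empirical process in growing dimension was studied by Mammen (1996) and Chen and Lockhart (2001), and the distortion of residuals for $d\asymp n$ by El Karoui and Purdom (2018). These results do not control an exponential Orlicz norm, which a single residual of logarithmic size can ruin. Recent work on estimating the related variance proxy (Liu et al., 2026) concerns iid observations.

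Each residual is a weighted sum of errors, so Khintchine-type inequalities in Orlicz spaces apply (Rodin and Semyonov, 1975; Kuchibhotla and Chakrabortty, 2022). However, they lose constant factors, and we will see that the constants decide the question: of two equivalent norms, one can be estimated consistently while the other is not. Among the exact constants we need is the sharp comparison of the sub-Gaussian norm with the variance proxy, due to Leskelä and Zhukov (2025).

Section 2 gives a necessary and sufficient condition on $d$. Section 3 identifies the worst-case limit for each error distribution, when $\psi$ grows at least as fast as $\exp(cx^2)$. To our knowledge, neither question has been considered before.

## 2 Law of large numbers in growing dimension

Consider the model $Y=Z\beta+\boldsymbol\epsilon$, with a deterministic design $Z\in\mathbb R^{n\times d_n}$ of arbitrary rank, and $1\le d_n\le n$. The entries of $\boldsymbol\epsilon$ are iid copies of a centered variable $\epsilon$ with $\sigma_\psi=\|\epsilon\|_\psi<\infty$. Let $H$ be the orthogonal projection onto the column space of $Z$, and set
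$$
R=(I-H)Y=(I-H)\boldsymbol\epsilon,\qquad \widehat\sigma_{\psi,\mathrm{LM}}=\widehat\sigma_\psi(R).
$$
We call $(d_n)$ *admissible* for $\psi$ if $\widehat\sigma_{\psi,\mathrm{LM}}\to\sigma_\psi$ in probability for every such $\epsilon$ and every sequence of designs. The convergence is then uniform over designs. Hence it also holds for arbitrary random covariates that are independent of the errors.

We call $\psi$ *regular* if $\psi(x)/x^2$ and $\log\psi(x)/x^2$ are both monotone for large $x$. This includes every Orlicz function built from powers, exponentials and logarithms (Hardy, 1910). Write
$$
u_n=\psi^{-1}(n),\qquad L=\lim_{x\to\infty}\frac{\log\psi(x)}{x^2}\in[0,\infty].
$$
If $L>0$, the errors are sub-Gaussian. In this case, we define the variance proxy and its largest value on the unit ball,
$$
\tau^2(\epsilon)=\sup_{t\ne0}\frac{2\log\mathbb Ee^{t\epsilon}}{t^2},\qquad
\tau_\psi^2=\sup\big\{\tau^2(\epsilon)\;\big|\;\mathbb E\epsilon=0,\ \|\epsilon\|_\psi\le1\big\}\in(0,\infty).
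$$

**Theorem 2.1** (Admissible dimensions). *Let $\psi$ be regular. Exactly one of the following cases applies.*

*(i) If $\psi(x)/x^2\to0$, then $(d_n)$ is admissible if and only if $d_n=O(n^2/u_n^2)$.*

*(ii) If $\lim\psi(x)/x^2\in(0,\infty]$, and either $L=0$ or $L\tau_\psi^2\le1$, then $(d_n)$ is admissible if and only if $d_n=o(n)$.*

*(iii) If $L>0$ and $L\tau_\psi^2>1$, then $(d_n)$ is admissible if and only if*
$$
\limsup_{n\to\infty}\frac{\log d_n}{u_n^2}\le\frac{2\tau_\psi^2-1/L}{\tau_\psi^4},\qquad\text{where }1/\infty=0. \tag{1}
$$

Bounded dimensions are always admissible. Thus, for least squares and convergence in probability, no assumption on the tails of the covariates is needed.

To evaluate the thresholds, let $\psi_{\alpha,K}(x)=(\exp(x^\alpha)-1)/(K-1)$ for $\alpha\ge1$ and $K>1$. The associated norm is the least $\sigma$ with $\mathbb E\exp(|X/\sigma|^\alpha)\le K$. The usual sub-Weibull norms have $K=2$.

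**Proposition 2.2.** *The admissible sequences for the standard Orlicz functions are as follows.*

| Orlicz function | $(d_n)$ is admissible if and only if |
|---|---|
| $x^p$, $\;1\le p<2$ | $d_n=O(n^{2-2/p})$ |
| $x^p$, $\;p\ge2$ | $d_n=o(n)$ |
| $\psi_{\alpha,K}$, $\;1\le\alpha<2$ | $d_n=o(n)$ |
| $\psi_{2,K}$, $\;K\le e$ | $d_n=o(n)$ |
| $\psi_{2,K}$, $\;K>e$ | $\limsup\dfrac{\log d_n}{\log n}\le\dfrac{2\log K-1}{(\log K)^2}$ |
| $\psi_{\alpha,K}$, $\;\alpha>2$, $K\ge2$ | $\limsup\dfrac{\log d_n}{(\log n)^{2/\alpha}}\le\dfrac{2}{(\log K)^{2/\alpha}}$ |

**Example** (Three sub-Gaussian norms). The level $K$ is usually regarded as a matter of convention. The common choice $K=2$ tolerates every $d_n=o(n)$. So does $K=e$, which is customary in stochastic optimization (Nemirovski et al., 2009), and this is the largest level that does. The function $\exp(x^2)/5$ of Pollard (1990) corresponds to $K=5$, and it tolerates only $d_n\le n^{\theta+o(1)}$ with $\theta\approx0.857$.

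**Example** (Mean absolute residual). For $\psi(x)=x$, only bounded sequences are admissible. However slowly $d_n\to\infty$, the proof provides integrable errors and designs for which $\frac1n\sum_i|R_i|$ is not even bounded in probability.

The positive results extend to linear smoothers, such as ridge regression and smoothing splines, in the nonparametric model $Y=\mu+\boldsymbol\epsilon$.

**Proposition 2.3.** *Let $\psi$ be regular and $(d_n)$ admissible. Let $H=H_n$ be deterministic and symmetric, with eigenvalues in $[0,1]$ and $\operatorname{tr}H\le d_n$. If $\widehat\sigma_\psi((I-H)\mu)\to0$, then $\widehat\sigma_\psi((I-H)Y)\to\sigma_\psi$ in probability.*

For instance, let $\mu_i=f(i/n)$ for a càdlàg function $f$, and let $H$ average over $d_n\to\infty$ consecutive blocks whose lengths differ by at most one. The entries of $(I-H)\mu$ are bounded. Since $f$ is a uniform limit of step functions, only $o(n)$ of them exceed any fixed $\delta>0$ in modulus, so the bias condition holds. An admissible $d_n\to\infty$ exists whenever $\psi(x)/x\to\infty$. We thus recover $\|\epsilon\|_\psi$ itself, whereas the difference-based estimator of Mies (2025, Thm. 2.3) converges to the upper bound $\|\epsilon_2-\epsilon_1\|_\psi$.

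## 3 Worst-case limit

Suppose that $L>0$. A residual with leverage $h=H_{ii}$ has the form
$$
R_i=(1-h)\epsilon_i-\sum_{j\ne i}H_{ij}\epsilon_j,\qquad \sum_{j\neq i}H_{ij}^2=h(1-h).
$$
The two terms become large in different ways. The first needs one extreme error, and is governed by the tail variances
$$
\underline v=\liminf_{x\to\infty}\frac{x^2}{-2\log P(|\epsilon|>x)},\qquad
\overline v=\limsup_{x\to\infty}\frac{x^2}{-2\log P(|\epsilon|>x)},
$$
which vanish for bounded errors. The second can accumulate many moderate errors, and is governed by $\tau^2=\tau^2(\epsilon)$. Optimizing over the leverage leads to the function
$$
\Gamma(v,s)=\max_{0\le h\le1}\big[(1-h)^2v+h(1-h)s\big]=
\begin{cases}v,& s\le2v,\\[2pt] \dfrac{s^2}{4(s-v)},& s>2v.\end{cases}
$$

**Theorem 3.1** (Worst-case limit). *Let $\psi$ be regular with $L>0$, let $0<\sigma_\psi<\infty$ and $d_n=o(n)$, and put $\gamma=\limsup u_n^{-2}\log d_n\in[0,\infty]$.*

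*(a) For every sequence of designs,*
$$
\sigma_\psi-o_P(1)\;\le\;\widehat\sigma_{\psi,\mathrm{LM}}\;\le\;\max\Big\{\sigma_\psi,\sqrt{2\gamma\,\Gamma(\overline v,\tau^2)}\Big\}+o_P(1).
$$

*(b) For every $\lambda<\sqrt{2\gamma\,\Gamma(\underline v,\tau^2)}$, there are designs such that $P(\widehat\sigma_{\psi,\mathrm{LM}}>\lambda)\to1$ along every subsequence on which $u_n^{-2}\log d_n\to\gamma$.*

The upper bound in (a) is therefore exact whenever $\underline v=\overline v$. This is automatic for $L=\infty$, where both vanish. The designs in (b) are simple: each regressor is supported on its own group of order $\log d_n$ observations, one of which has high leverage.

**Example** (Normal and Rademacher errors). Let $\psi=\psi_{2,K}$, $d_n=o(n)$ and $\log d_n/\log n\to\theta$. For normal errors, $\Gamma(\overline v,\tau^2)=\overline v\le\sigma_\psi^2/2$, so the estimator is consistent for every $K$. For Rademacher errors, $\overline v=0$ and $\tau^2=1$, so the worst-case limit of $\widehat\sigma_{\psi,\mathrm{LM}}^2$ is $\max\{1/\log K,\ \theta/2\}$.

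**Example** (The level $K=e$). Let $\epsilon=\pm\sqrt{\log K}$ with equal probabilities, and contaminate this distribution by a small normal component of variance slightly below $\frac12$. For $\psi_{2,K}$, we then have $\sigma_\psi\approx1$ and $\underline v=\overline v\approx\frac12$, while $\tau^2$ is at least about $\log K$. A residual can have a heavier tail than the errors once $\tau^2>2\overline v$, and this can be arranged as soon as $\log K>1$.

These failures are a property of the plug-in estimator. For errors of finite variance, a tuning parameter removes them.

**Proposition 3.2.** *Let $\psi$ be any Orlicz function, $\mathbb E\epsilon^2<\infty$ and $d_n=o(n)$. Let $M_n\to\infty$ so slowly that $\psi(M_n^2)\sqrt{d_n/n}\to0$. Then, for every sequence of designs, the empirical Orlicz norm of $(\min\{|R_i|,M_n\})_{i\le n}$ converges to $\sigma_\psi$ in probability.*

## Proofs

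We exclude the trivial case $\epsilon=0$. Constants $C$ may depend on $\psi$, on the law of $\epsilon$ and on fixed auxiliary parameters, but never on $n$ or the design. We use the following facts throughout.

- $\widehat\sigma_\psi$ is a norm on $\mathbb R^n$, monotone in each $|y_i|$, and $\widehat\sigma_\psi(y)\ge\max_i|y_i|/u_n$.
- $\psi(cx)\le c\,\psi(x)$ for $c\in[0,1]$, and $\mathbb E\psi(|\epsilon|/\sigma_\psi)\le1$.
- $\widehat\sigma_\psi(\boldsymbol\epsilon)\to\sigma_\psi$ almost surely, as for any iid sample of finite norm (Mies, 2025, Thm. 2.1).

In all proofs of consistency and of Theorem 3.1(a), $H$ may be any symmetric matrix with eigenvalues in $[0,1]$ and trace at most $d_n$. We write $h_i=H_{ii}$, $W=H\boldsymbol\epsilon$ and $R=\boldsymbol\epsilon-W$. Since $H-H^2$ is positive semidefinite,
$$
\sum_jH_{ij}^2\le h_i,\qquad \sum_{j\ne i}H_{ij}^2\le h_i(1-h_i),\qquad \sum_ih_i\le d_n. \tag{2}
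$$
In particular, the set $J_\eta=\{i: h_i>\eta\}$ has at most $d_n/\eta$ elements.

### Proof: Two auxiliary lemmas

The first lemma separates small and large leverages.

**Lemma 3.3.** *Let $\mathbb E\epsilon^2<\infty$ and $d_n=o(n)$. Then $\widehat\sigma_\psi(R)\ge\sigma_\psi-o_P(1)$. Moreover, $\widehat\sigma_\psi(R)\le\rho+o_P(1)$ for a given $\rho\ge\sigma_\psi$ if the following conditions hold.*

*(A) For every $\delta>0$, there is an $\eta>0$ with $\limsup_n P\big(\frac1n\sum_{i\notin J_\eta}\psi(|W_i|/\delta)>1\big)\le\delta$.*

*(B) For all $\lambda>\rho$ and $\eta>0$, we have $\frac1n\sum_{i\in J_\eta}\psi(|R_i|/\lambda)\to0$ in probability.*

*Condition (A) holds if $\|W_i\|_\psi\le C\sqrt{h_i}$ for all $i$.*

*Proof.* Let $0<\lambda<\sigma_\psi$. For large $M$, the Lipschitz function $f(x)=\psi(\min\{|x|,M\}/\lambda)$ satisfies $\mathbb Ef(\epsilon)>1$. By (2), $\mathbb E\frac1n\sum_iW_i^2\le\mathbb E\epsilon^2\,d_n/n\to0$. Hence $\frac1n\sum_if(R_i)\to\mathbb Ef(\epsilon)$ in probability, which gives the lower bound.

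Next, let $\lambda>\rho$ and $0<\delta<(\lambda-\rho)/2$, and take $\eta$ from (A). With probability at least $1-\delta-o(1)$, the vector $(R_i\mathbf 1_{i\notin J_\eta})_i$ has empirical norm at most $\widehat\sigma_\psi(\boldsymbol\epsilon)+\delta\le\rho+2\delta$. On this event,
$$
\frac1n\sum_{i\notin J_\eta}\psi\Big(\frac{|R_i|}{\lambda}\Big)\le\frac{\rho+2\delta}{\lambda}<1.
$$
Together with (B), this yields $\limsup P(\widehat\sigma_\psi(R)>\lambda)\le\delta$. Now let $\delta\to0$.

Finally, if $\|W_i\|_\psi\le C\sqrt{h_i}$ and $C\sqrt\eta\le\delta$, the average in (A) has expectation at most $C\sqrt\eta/\delta$. Markov's inequality gives (A) for small $\eta$. ∎

The second lemma shows that, below the sub-Gaussian scale, weighted sums lose no constant factor in their integrability. Its proof uses truncation in the manner of Fuk and Nagaev (1971).

**Lemma 3.4.** *Let $\psi$ be regular with $L=0$, and let $\psi(x)/x^2$ be eventually nondecreasing. If $\mathbb E\psi(|\epsilon|)\le1$, then for every $\lambda>1$,*
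$$
\sup_n\ \sup_{a_1^2+\dots+a_n^2\le1}\ \mathbb E\,\psi\Big(\frac1\lambda\Big|\sum_{j=1}^na_j\epsilon_j\Big|\Big)<\infty.
$$

*Proof.* Write $\lambda=1+6\delta$ and $S=\sum_ja_j\epsilon_j$, omitting zero coefficients. Choose $x_0$ with $\psi(x_0)>1$ such that, on $[x_0,\infty)$, the function $\psi(x)/x^2$ is nondecreasing and $c(x)=\log\psi(x)/x^2$ decreases to zero. Note that $\mathbb E\epsilon^2<\infty$. For $t\ge x_0$, put $b_j=\min\{1,|a_j|/\delta\}$ and
$$
U_j=\epsilon_j\mathbf 1(|\epsilon_j|\le t),\qquad V_j=\epsilon_j\mathbf 1(t<|\epsilon_j|\le t/b_j).
$$
Then $S=\sum_ja_j(U_j+V_j)$ unless $b_j|\epsilon_j|>t$ for some $j$. Since $\epsilon$ is centered,
$$
\Big|\sum_ja_j\mathbb E(U_j+V_j)\Big|\le\sum_j|a_j|\frac{b_j\,\mathbb E\epsilon^2}{t}\le\frac{\mathbb E\epsilon^2}{\delta t}\le\delta t \tag{3}
$$
for large $t$.

Let $X=\sqrt{c(t)}\,U_1$. The monotonicity of $c$ gives $e^{X^2}\le\psi(|\epsilon_1|)+\psi(x_0)$. By dominated convergence, $\omega=\mathbb Ee^{X^2}-1\to0$ as $t\to\infty$. For $|s|\ge1$, the bounds $sX\le X^2+s^2/4$ and $|\mathbb EX|\le\sqrt\omega$ yield
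$$
\log\mathbb Ee^{s(X-\mathbb EX)}\le\big(\tfrac14+\omega+\sqrt\omega\big)s^2.
$$
For $|s|\le1$, the left-hand side is at most $\mathbb E(e^{sX}-1-sX)\le s^2\,\mathbb EX^2e^{|X|}\le C\omega s^2$. For large $t$, it is thus bounded by $(1+\delta)s^2/4$ for all $s$, and Chernoff's bound gives
$$
P\Big(\Big|\sum_ja_j(U_j-\mathbb EU_j)\Big|>(1+\delta)t\Big)\le2e^{-(1+\delta)c(t)t^2}=2\psi(t)^{-1-\delta}. \tag{4}
$$

Next, $|a_jV_j|\le\delta t$, because $V_j=0$ if $b_j=1$. Furthermore,
$$
\sum_j\operatorname{Var}(a_jV_j)\le\mathbb E\epsilon^2\mathbf 1(|\epsilon|>t)\le t^2/\psi(t).
$$
By the inequality of Bennett (1962), a sum of independent centered variables that are bounded by $b$ and have total variance at most $w$ exceeds $y$ in modulus with probability at most $2(ew/(by))^{y/b}$. With $b=2\delta t$ and $y=4\delta t$, we find
$$
P\Big(\Big|\sum_ja_j(V_j-\mathbb EV_j)\Big|>4\delta t\Big)\le C\psi(t)^{-2}. \tag{5}
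$$

Let (3)–(5) hold for $t\ge t_0$, where $t_0\ge x_0$ does not depend on $n$ or $a$. The right-hand sides of (4) and (5) are integrable with respect to $d\psi(t)$ on $[t_0,\infty)$. Hence
$$
\mathbb E\psi\Big(\frac{|S|}{\lambda}\Big)=\int_0^\infty P(|S|>\lambda t)\,d\psi(t)\le\psi(t_0)+C+\sum_j\mathbb E\big[\psi(b_j|\epsilon|)\mathbf 1(b_j|\epsilon|>t_0)\big].
$$
By the monotonicity of $\psi(x)/x^2$, the $j$-th expectation is at most $b_j^2\,\mathbb E\psi(|\epsilon|)\le a_j^2/\delta^2$. The last sum is therefore at most $\delta^{-2}$. ∎

### Proof: Worst-case limit (Theorem 3.1)

*Proof of (a).* The lower bound is part of Lemma 3.3. For the upper bound, we may assume $\gamma<\infty$. Write $\Gamma=\Gamma(\overline v,\tau^2)$ and $\rho=\max\{\sigma_\psi,\sqrt{2\gamma\Gamma}\}$.

For $v>\overline v$, the constant $C_v=\mathbb E\exp(\epsilon^2/(2v))$ is finite, and $t\epsilon\le\epsilon^2/(2v)+vt^2/2$ gives $\mathbb Ee^{t\epsilon}\le C_ve^{vt^2/2}$. We apply this bound to the diagonal term of $R_i$, and the variance proxy to all other terms. By (2),
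$$
\mathbb Ee^{tR_i}\le C_v\exp\Big(\frac{t^2}2\big[(1-h_i)^2v+h_i(1-h_i)\tau^2\big]\Big)\le C_v\exp\Big(\frac{t^2}2\big[\Gamma+v-\overline v\big]\Big).
$$
Similarly, $\mathbb Ee^{tW_i}\le\exp(t^2\tau^2h_i/2)$. Thus, for every $g>\Gamma$ and all $x>0$,
$$
P(|R_i|>x)\le Ce^{-x^2/(2g)},\qquad P(|W_i|>x)\le2e^{-x^2/(2\tau^2h_i)}. \tag{6}
$$
It remains to verify (A) and (B).

*The case $L<\infty$.* Here $u_n^2\sim\log(n)/L$, so that $\theta=\limsup\log d_n/\log n=\gamma/L\le1$. For each $L'>L$, we have $\psi(x)\le Ce^{L'x^2}$. Hence (6) gives $\|W_i\|_\psi\le C\sqrt{h_i}$, and (A) follows.

Given $\lambda>\rho$, choose $g>\Gamma$ and $L'>L$ such that $\theta<\lambda^2/(2gL')$. If $\theta<1$, choose $p\in(\theta,1)$ with $p<\lambda^2/(2gL')$. If $\theta=1$, take $p=1$. In both cases, (6) implies $\mathbb E\psi(|R_i|/\lambda)^p\le C$. By subadditivity of $x\mapsto x^p$,
$$
\mathbb E\Big[\frac1n\sum_{i\in J_\eta}\psi\Big(\frac{|R_i|}\lambda\Big)\Big]^p\le\frac{Cd_n}{\eta\, n^p}\to0,
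$$
where we use $d_n=o(n)$ if $p=1$. This proves (B).

*The case $L=\infty$.* Here $u_n^2=o(\log n)$, and hence $d_n=n^{o(1)}$. Since $\log\psi(x)/x^2$ is eventually nondecreasing,
$$
\psi(bu_n)\le n^{b^2}\qquad\text{for fixed }b\in(0,1)\text{ and large }n. \tag{7}
$$
Given $\lambda>\rho$, choose $g>\Gamma$ and $b\in(0,1)$ with $b^2\lambda^2>2\gamma g$. By (6),
$$
P\Big(\max_{i\in J_\eta}|R_i|>b\lambda u_n\Big)\le\frac{Cd_n}{\eta}\exp\Big(-\frac{b^2\lambda^2u_n^2}{2g}\Big)\to0.
$$
Outside this event, the average in (B) is at most $d_nn^{b^2-1}/\eta\to0$ by (7). This proves (B).

For (A), fix $\delta>0$, choose $\eta$ with $\delta^2/(8\tau^2\eta)>\gamma$, and let $z=\delta^2u_n^2/(8\tau^2)$. The map $h\mapsto h^{-1}e^{-z/h}$ increases on $(0,z]$, and $z\ge\eta$ for large $n$. Rows with $h_i=0$ have $W_i=0$. Therefore
$$
P\Big(\max_{i\notin J_\eta}|W_i|>\frac{\delta u_n}2\Big)\le2\sum_{0<h_i\le\eta}e^{-z/h_i}\le\frac{2d_n}{\eta}e^{-z/\eta}\to0.
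$$
Outside this event, the rows with $(\log n)^{-2}<h_i\le\eta$ contribute at most $d_n(\log n)^2n^{-3/4}\to0$ to the average in (A), again by (7). Over the rows with $h_i\le(\log n)^{-2}$, the maximum of $|W_i|$ tends to zero in probability, by (6) and a union bound. This proves (A). ∎

*Proof of (b).* We may assume $\gamma>0$, so that $\ell=\log d_n\to\infty$ along the subsequences in question. Fix $h\in(0,1)$, $s\in(0,\tau^2)$, and $p,q>0$ with $p+q<1$. Fix also $v\in(0,\underline v)$, or $v=0$ if $\underline v=0$. By the definition of $\underline v$, for large $\ell$ there is a sign $\zeta=\zeta_n$ such that
$$
P\big(\zeta\epsilon\ge\sqrt{2pv\ell}\big)\ge e^{-p\ell}. \tag{8}
$$

Let $\Lambda(t)=\log\mathbb Ee^{t\epsilon}$, with convex conjugate $\Lambda^*$. There is a $y\ne0$ with $\Lambda^*(y)<y^2/(2s)$. Otherwise, duality would give $\Lambda(t)\le st^2/2$ for all $t$, contradicting $s<\tau^2$. Let $\xi$ be the sign of $y$. Cramér's theorem (Dembo and Zeitouni, 1998, Cor. 2.2.19) states that $\frac1k\log P(\xi\sum_{j\le k}\epsilon_j\ge k|y|)\to-\Lambda^*(y)$. For $k=\lfloor2qs\ell/y^2\rfloor$ and large $\ell$, we obtain
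$$
P\Big(\frac{\xi}{\sqrt k}\sum_{j=1}^k\epsilon_j\ge\sqrt k\,|y|\Big)\ge e^{-q\ell},\qquad\text{where }\sqrt k\,|y|\sim\sqrt{2qs\ell}. \tag{9}
$$

Form $m=\lfloor d_n/(k+1)\rfloor$ disjoint groups of $k+1$ observations. To each group, assign one regressor which vanishes outside the group, and on the group equals the unit vector
$$
\Big(\sqrt h,\ -\zeta\xi\sqrt{\tfrac{1-h}k},\ \dots,\ -\zeta\xi\sqrt{\tfrac{1-h}k}\Big).
$$
All further columns of $Z$ are zero. If a group is indexed by $0,\dots,k$, its first residual satisfies
$$
\zeta R_0=(1-h)\,\zeta\epsilon_0+\sqrt{h(1-h)}\,\frac{\xi}{\sqrt k}\sum_{j=1}^k\epsilon_j.
$$
The groups are independent, and $me^{-(p+q)\ell}\to\infty$. With probability tending to one, the events in (8) and (9) therefore occur together in some group. In that case,
$$
\widehat\sigma_\psi(R)\ge\frac{\max_i|R_i|}{u_n}\ge(1-o(1))\frac{\sqrt{2\ell}}{u_n}\Big[(1-h)\sqrt{pv}+\sqrt{h(1-h)qs}\Big].
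$$
The supremum of the bracket over $p$ and $q$ is $[(1-h)^2v+h(1-h)s]^{1/2}$. Its supremum over all parameters is thus $\Gamma(\underline v,\tau^2)^{1/2}$, which proves the claim. ∎

### Proof: Admissible dimensions (Theorem 2.1)

The condition $d_n=o(n)$ is necessary for every $\psi$. Indeed, for Rademacher errors and a coordinate projection of rank $d_n$, the estimator equals $1/\psi^{-1}(n/(n-d_n))$, read as zero if $d_n=n$. The true norm is $1/\psi^{-1}(1)$.

*Step 1: Sufficiency if $\psi(x)/x^2$ is eventually nonincreasing.* This covers (i), and the part of (ii) in which $\psi(x)/x^2$ decreases to a positive limit. Since $n^2/u_n^2=n\,\psi(u_n)/u_n^2$, the stated conditions imply in both cases that $d_n=o(n)$ and $d_nu_n^2=O(n^2)$.

Normalize $\sigma_\psi=1$ and let $U_i=\epsilon_i\mathbf 1(|\epsilon_i|\le u_n)$. Then $P(U\ne\boldsymbol\epsilon)\le nP(\psi(|\epsilon|)\ge n)\to0$, and $\mathbb EU_1\to0$. For large $M$ and $M<x\le u_n$, we have $x^2\le\psi(x)u_n^2/n$. Thus
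$$
\mathbb E\frac{\|HU\|_2^2}{n}\le\frac{d_n}{n}\mathbb EU_1^2+(\mathbb EU_1)^2
\le\frac{d_nM^2}{n}+\frac{d_nu_n^2}{n^2}\,\mathbb E\big[\psi(|\epsilon|)\mathbf 1(|\epsilon|>M)\big]+o(1).
$$
Letting $n\to\infty$ and then $M\to\infty$ shows that $\|W\|_2^2/n\to0$ in probability. As $\psi(x)\le C(x+x^2)$, we have $\widehat\sigma_\psi(W)\le C\|W\|_2/\sqrt n$. Consistency follows from the triangle inequality.

*Step 2: Necessity in (i).* Suppose that $d_nu_n^2/n^2$ is unbounded. Choose increasing integers $n_k\ge2^k$, $k\geq1$, with $\sqrt{d_{n_k}}\,u_{n_k}/n_k\ge4^k$. Then $d_{n_k}\to\infty$, because $u_n=O(n)$. Let $\epsilon$ be symmetric, with the law of $|\epsilon|$ placing mass $1/n_k$ at $y_k=2^{-k}u_{n_k}$ for each $k$, and the remaining mass at zero. Then $\mathbb E\psi(|\epsilon|)\le\sum_k2^{-k}=1$.

Fix a large $k$ and put $n=n_k$. Let $D\ge4$ be the largest power of two with $D\le d_n$, and let $m=\lfloor n/D\rfloor$, so that $n/2\le Dm\le n$. The Sylvester–Hadamard matrix $B$ of order $D$ is symmetric, has entries $\pm1$, and satisfies $B^2=DI$. Hence
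$$
H=\tfrac12\big(I+D^{-1/2}B\big)\otimes\tfrac1m\mathbf 1_m\mathbf 1_m^T,
$$
padded with zeros to size $n\times n$, is an orthogonal projection of rank at most $d_n$. The first factor has off-diagonal entries $\pm1/(2\sqrt D)$ and diagonal entries in $[\frac14,\frac34]$. Consequently,
$$
|(I-H)_{ij}|\ge\frac1{2m\sqrt D}\ge\frac{\sqrt{d_n}}{3n},\qquad i,j\le Dm.
$$

With probability at least $1-e^{-1/2}$, there is a $j\le Dm$ with $|\epsilon_j|=y_k$. Condition on all moduli of the errors, and assume that this event occurs. Flipping the sign of $\epsilon_j$ shows that each $i\le Dm$ satisfies
$$
|R_i|\ge y_k\sqrt{d_n}/(3n)\ge2^k/3
$$
with conditional probability at least $\frac12$. The fraction of such indices among $1,\dots,Dm$ has conditional mean at least $\frac12$, so it is at least $\frac14$ with conditional probability at least $\frac13$. We conclude that
$$
P\Big(\widehat\sigma_\psi(R)\ge\frac{2^k}{3\psi^{-1}(8)}\Big)\ge\frac{1-e^{-1/2}}{3}.
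$$
The estimator is thus not bounded in probability.

*Step 3: Sufficiency if $L=0$ and $\psi(x)/x^2$ is eventually nondecreasing.* Normalize $\sigma_\psi=1$ and let $d_n=o(n)$. Lemma 3.4 and (2) give $\|W_i\|_\psi\le C\sqrt{h_i}$, and hence (A). The rows of $I-H$ have Euclidean norm at most one. By Lemma 3.4, for $\lambda>1$ the average in (B) has expectation at most $Cd_n/(\eta n)\to0$. Lemma 3.3 with $\rho=1$ yields consistency.

*Step 4: The case $L>0$.* Put $\Gamma^*=\Gamma(\frac1{2L},\tau_\psi^2)$, and let $\gamma$ be as in Theorem 3.1. We claim that a sequence $d_n=o(n)$ is admissible if and only if
$$
2\gamma\,\Gamma^*\le1. \tag{10}
$$
If $\sigma_\psi=1$, then $\tau^2\le\tau_\psi^2$, and the bound $P(|\epsilon|>x)\le1/\psi(x)$ gives $\overline v\le1/(2L)$. Since $\Gamma$ is nondecreasing in both arguments, Theorem 3.1(a) shows that (10) is sufficient.

Conversely, suppose that (10) fails. Choose a centered $\epsilon^0$ with $\|\epsilon^0\|_\psi\le1$ and $\tau^2(\epsilon^0)$ close to $\tau_\psi^2$. If $L=\infty$, we can arrange $2\gamma\Gamma(0,\tau^2(\epsilon^0))>1$, and Theorem 3.1(b) shows inconsistency for $\epsilon^0$.

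If $L<\infty$, we can choose $\epsilon^0$ and $0<v<1/(2L)$ such that $2\gamma\Gamma(v,\tau^2(\epsilon^0))>1$. Let $\epsilon$ be the mixture of $\epsilon^0$ with weight $1-w$ and $G\sim\mathcal N(0,v)$ with weight $w>0$. Then $\underline v\ge v$. Since $\mathbb E\psi(|G|)<\infty$, we have $\|\epsilon\|_\psi\le1+O(w)$. Since $\mathbb Ee^{t\epsilon}\ge(1-w)\mathbb Ee^{t\epsilon^0}$ for each $t$, we have $\liminf_{w\to0}\tau^2(\epsilon)\ge\tau^2(\epsilon^0)$. For small $w$, it follows that $2\gamma\Gamma(\underline v,\tau^2(\epsilon))>\|\epsilon\|_\psi^2$, and Theorem 3.1(b) again shows inconsistency. This proves the claim.

If $L\tau_\psi^2\le1$, then $2\Gamma^*=1/L$, and (10) always holds because $\gamma\le L$. This completes (ii).

If $L\tau_\psi^2>1$, then (10) is the same as (1). Moreover, (1) already implies $d_n=o(n)$. For $L=\infty$, this is because $u_n^2=o(\log n)$. For $L<\infty$, the right-hand side of (1) equals $L-(L\tau_\psi^2-1)^2/(L\tau_\psi^4)<L$, while $u_n^2\sim\log(n)/L$. This completes (iii). ∎

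### Proof: Standard norms and modified estimators (Propositions 2.2, 2.3 and 3.2)

*Proof of Proposition 2.2.* The first three rows have $L=0$ and follow directly from Theorem 2.1. For the others, we use Theorem 1.1 of Leskelä and Zhukov (2025): every centered $X$ satisfies
$$
\tau^2(X)\le\log(2)\,\|X\|_{\psi_{2,2}}^2. \tag{11}
$$
Let $\alpha\ge2$ and $K\ge2$, and let $\epsilon$ be centered with $\|\epsilon\|_{\psi_{\alpha,K}}\le1$. Then $X=\epsilon/(\log K)^{1/\alpha}$ satisfies $\mathbb EK^{|X|^\alpha-1}\le1$. Put $r=2\log 2/(\alpha\log K)\le1$. The bound $x^2-1\le\frac2\alpha(|x|^\alpha-1)$ and Jensen's inequality give
$$
\mathbb E\,2^{X^2-1}\le\mathbb E\big(K^{|X|^\alpha-1}\big)^r\le1.
$$
Thus $\|X\|_{\psi_{2,2}}^2\le1/\log2$, and (11) yields $\tau^2(X)\le1$. Equality holds if $X$ is Rademacher. Hence $\tau_\psi^2=(\log K)^{2/\alpha}$ for $\psi=\psi_{\alpha,K}$. For $\alpha=2$ and $K<2$, the unit ball is smaller than for $K=2$, so $\tau_\psi^2\le\log2<1$.

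It remains to insert these values into Theorem 2.1, with $u_n\sim(\log n)^{1/\alpha}$, $L=1$ for $\alpha=2$, and $L=\infty$ for $\alpha>2$. ∎

*Proof of Proposition 2.3.* An admissible sequence satisfies the corresponding condition of Theorem 2.1, and sufficiency was proved for all matrices of the stated form. The claim follows from
$$
\big|\widehat\sigma_\psi((I-H)Y)-\widehat\sigma_\psi((I-H)\boldsymbol\epsilon)\big|\le\widehat\sigma_\psi((I-H)\mu).\qquad∎
$$

*Proof of Proposition 3.2.* Let $\Delta_i=\big|\min\{|R_i|,M_n\}-\min\{|\epsilon_i|,M_n\}\big|$, so that $\Delta_i\le\min\{|W_i|,M_n\}$. For fixed $\delta>0$ and large $n$, convexity gives $\psi(\Delta_i/\delta)\le|W_i|\,\psi(M_n^2)$. Since $\mathbb E\frac1n\sum_i|W_i|\le C\sqrt{d_n/n}$, we obtain $\widehat\sigma_\psi(\Delta)\to0$ in probability.

For any fixed $M$, the empirical norm of $(\min\{|\epsilon_i|,M_n\})_i$ eventually lies between those of $(\min\{|\epsilon_i|,M\})_i$ and $\boldsymbol\epsilon$. These converge to $\|\min\{|\epsilon|,M\}\|_\psi$ and $\sigma_\psi$, respectively. The first limit increases to the second as $M\to\infty$, and the triangle inequality completes the proof. ∎
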